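# STABILITY OF APPROXIMATE MINTY SOLUTIONS TO MONOTONE VARIATIONAL INEQUALITIES ON UNBOUNDED SETS

Claude

*Autonomous unpublished manuscript*

We consider a monotone operator, bounded on bounded sets, on a possibly unbounded closed convex subset of a reflexive Banach space. We determine which $\varepsilon$-solutions of its Minty variational inequality persist under all monotone perturbations converging uniformly on bounded sets. There are three cases: all of them persist, exactly those having accuracy certificates persist, or none does. This gives a necessary and sufficient condition for Mosco convergence under all such perturbations, in place of the compactness assumed by Lignola and Morgan. We apply it to optimization problems with variational inequality constraints.

## 1. Introduction.

Let $V$ be a real Banach space and $\Gamma\subset V$ a nonempty closed convex set. After a translation, $0\in\Gamma$. We assume throughout that the sets $\Gamma_R=\{z\in\Gamma:\|z\|\le R\}$ are weakly compact, which is the case if $V$ is reflexive or $\Gamma$ is weakly compact. For $G:\Gamma\to V^*$ and $\varepsilon\ge0$, the approximate Stampacchia and Minty solution sets are

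$$T(G,\varepsilon)=\{y\in\Gamma:\langle Gy,y-z\rangle\le\varepsilon\ \text{ for all } z\in\Gamma\},$$
$$\widehat T(G,\varepsilon)=\{y\in\Gamma:\langle Gz,y-z\rangle\le\varepsilon\ \text{ for all } z\in\Gamma\}.$$

Lignola and Morgan [12, Theorem 3.1] established lower convergence of the sets $\widehat T$, for $\varepsilon>0$, on a sequentially compact $\Gamma$. In the Banach space form of their result [12, Corollary 3.3], $\Gamma$ is weakly compact and $F_n\to F$ continuously from the weak to the norm topology. The conclusion is that $\widehat T(F_n,\varepsilon)$ Mosco converges to $\widehat T(F,\varepsilon)$. From this they derived the stability of regularized optimization problems with variational inequality constraints.

Later work treats quasi-variational inequalities [13], approximate optimal values [14], continuity and Hölder continuity for equilibrium problems [1], [2], and algorithms for the regularized problem on compact sets [5]. The lower stability results known to us in this line control all test points $z$ at once, by boundedness or by an estimate uniform in $z$. On unbounded sets there are results on the persistence of exact solvability [11], [15] and on $\varepsilon$-minimizers of convex functions [4]. Convergence of Fitzpatrick functions is also related to our question. It implies convergence of the operators (see [10]), but is a stronger requirement (see [3]). We know of no earlier characterization of lower convergence of $\widehat T$ on unbounded sets, and we give one here.

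From now on $\varepsilon>0$, and $F:\Gamma\to V^*$ is **monotone and bounded on bounded sets**. No continuity is assumed. Put
$$d_R(G,F)=\sup_{z\in\Gamma_R}\|Gz-Fz\|.$$
A sequence of monotone maps $F_n:\Gamma\to V^*$ is *admissible* if $d_R(F_n,F)\to0$ for every $R$. Consider two conditions, coercivity and stable solvability:

**(C)** There are $y_0\in\Gamma$ and $c_0,C_0>0$ such that $\langle Fz,z-y_0\rangle\ge c_0\|z\|-C_0$ for all $z\in\Gamma$.

**(S)** $\widehat T(F-v,0)\neq\emptyset$ for all $v$ in a neighbourhood of $0$ in $V^*$.

Condition (C) holds whenever $\Gamma$ is bounded, and it implies (S). Let $K(F,\varepsilon)$ be the set of points that belong to the strong lower limit of $\widehat T(F_n,\varepsilon)$ for every admissible sequence. Our main result, Theorem 3.1, is the formula

$$K(F,\varepsilon)=\begin{cases}\widehat T(F,\varepsilon)&\text{if (C) holds,}\\ T^c(F,\varepsilon)&\text{if (S) holds and (C) fails,}\\ \emptyset&\text{if (S) fails.}\end{cases}$$

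Here $T^c$ is the set of certified solutions (Definition 2.1), which lies between $T$ and $\widehat T$. In the first case we also obtain an estimate in the Hausdorff distance. The main point is the second case, in which every uncertified point can be removed by a monotone modification of $F$ located arbitrarily far away. This already happens for a nonsingular linear equation in $\mathbb R^2$.

The set $T^c$ comes from known notions. It is a limiting form of the accuracy certificates of Nemirovski, Onn and Rothblum [18], with a residual for unbounded sets in the spirit of Monteiro and Svaiter [17]. The sets $\widehat T$ and $T^c$ correspond to the smallest and the largest convex representation of a monotone operator, studied by Fitzpatrick [9] and by Burachik and Svaiter [6]. What is new is that $T^c$ is exactly the persistent set in the second case.

Section 2 studies conditions (C) and (S) and the certified solutions. Section 3 contains the main theorem, its explicit forms in finite dimensions and for linear equations, and an extension of the coercive case to moving sets. Section 4 treats optimization problems with variational inequality constraints.

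## 2. Stable solvability and certified approximate solutions.

For $z\in V$ fix $j(z)\in V^*$ with $\|j(z)\|\le1$ and $\langle j(z),z\rangle=\|z\|$. The map $j$ is monotone. Let $\mathcal P(A)$ denote the finitely supported probability measures on $A$, and $b(\mu)$ the barycentre of $\mu$. If $G$ is monotone, then

$$\langle Gz,b(\mu)-z\rangle\le\int\langle G\xi,\xi-z\rangle\,d\mu(\xi)\qquad(z\in\Gamma,\ \mu\in\mathcal P(\Gamma)).\tag{1}$$

For $(y,v)\in\Gamma\times V^*$ put
$$\Delta(y,v)=\sup_{\xi\in\Gamma}\langle F\xi-v,y-\xi\rangle\in[0,+\infty],\qquad \varphi(y,v)=\Delta(y,v)+\langle v,y\rangle .$$
The Fitzpatrick function $\varphi$ is the supremum of the continuous affine functions $(y,v)\mapsto\langle F\xi,y-\xi\rangle+\langle v,\xi\rangle$.

We use two classical theorems.

*Minimax theorem* ([8]). Let $X$ and $Y$ be nonempty convex sets, with $Y$ compact in a Hausdorff topological vector space. If $L:X\times Y\to\mathbb R$ is affine in each variable and continuous in the second, then $\inf_X\max_YL=\max_Y\inf_XL$.

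*Debrunner–Flor theorem* ([7]). Let $B$ be a closed ball of $V^*$ and $E\subset V\times B$ a monotone set. For every $z\in V$ there is $v\in B$ such that $E\cup\{(z,v)\}$ is monotone. By Zorn's lemma, a monotone map with bounded range, defined on a subset of $V$, therefore extends to such a map on all of $V$.

The first lemma collects standard facts.

**Lemma 2.1.** *Let $G:\Gamma\to V^*$ be monotone and $R>0$.*

i) *If $y,z\in\Gamma$, $0<s\le1$ and $z_s=y+s(z-y)$, then $s\langle Gz,y-z\rangle\le\langle Gz_s,y-z_s\rangle$.*

ii) *Let $y\in\Gamma$ and $\|y\|<R$. If $\langle Gz,y-z\rangle\le0$ for all $z\in\Gamma$ with $\|z\|=R$, then the same holds for all $z\in\Gamma$ with $\|z\|\ge R$.*

iii) *There is $y\in\Gamma_R$ such that $\langle Gz,y-z\rangle\le0$ for all $z\in\Gamma_R$.*

*Proof.* Monotonicity gives $\langle Gz-Gz_s,z-y\rangle\ge0$, which is i). For ii), choose $s$ with $\|z_s\|=R$. For iii), let $L(\mu,y)=\int\langle G\xi,\xi-y\rangle\,d\mu$ on $\mathcal P(\Gamma_R)\times\Gamma_R$. By (1), $L(\mu,b(\mu))\ge0$. The minimax theorem gives $y$ with $L(\mu,y)\ge0$ for every $\mu$. ∎

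The next result is of the type studied in [11] and [15]. We prove the uniform version that we need.

**Proposition 2.1.** *Assume that, for each $v$ in a neighbourhood of $0$, the function $\Delta(\cdot,v)$ is finite somewhere. Then there are $r,M>0$ such that*
$$\emptyset\ne\widehat T(G-v,0)\subset\widehat T(G-v,\varepsilon)\subset\Gamma_M$$
*whenever $G$ is monotone, $d_{M+1}(G,F)\le r$ and $\|v\|\le r$. In particular, the assumption is equivalent to (S), and (C) implies (S).*

*Proof.* The sets $E_k=\{v:\varphi(y,v)\le k\text{ for some }y\in\Gamma_k\}$ are convex and increasing. They are closed because $\Gamma_k$ is weakly compact, and they cover an open ball centred at $0$. By Baire's theorem, some $E_k$ has an interior point $v_0$ in this ball. Since $-v_0$ lies in some $E_l$, there are $m$ and $r>0$ such that $E_m$ contains $\{\|w\|\le3r\}$. For each such $w$ choose $y_w\in\Gamma_m$ with $\Delta(y_w,w)\le C_1:=m+3rm$. Put
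$$M=5m+2(C_1+\varepsilon)/r.$$

Let $G,v$ be as in the statement. Suppose that $y\in\Gamma_{M+1}$ satisfies $\langle Gz-v,y-z\rangle\le\varepsilon$ for all $z\in\Gamma_{M+1}$. We claim that $\|y\|\le M$. Take $w=3r\,j(y)$, $z=(y+y_w)/2$ and $h=(y-y_w)/2$. Adding $\langle Gz-v,h\rangle\le\varepsilon$ and $\langle w-Fz,h\rangle\le C_1$ gives
$$\tfrac{3r}2(\|y\|-m)\le\langle w,h\rangle\le C_1+\varepsilon+2r\|h\|\le C_1+\varepsilon+r(\|y\|+m),$$
which proves the claim.

Apply Lemma 2.1 iii) to $G-v$ with $R=M+1$. The resulting point lies in $\Gamma_M$ by the claim, so it belongs to $\widehat T(G-v,0)$ by ii). The convex set $\widehat T(G-v,\varepsilon)$ thus meets $\Gamma_M$ and has no point with norm in $(M,M+1]$. Hence it is contained in $\Gamma_M$.

Finally, (S) clearly implies the assumption, and (C) gives $\Delta(y_0,v)<\infty$ for $\|v\|\le c_0$. ∎

**Lemma 2.2.** *Assume that (S) holds and (C) fails. Then no operator $F-v$, $v\in V^*$, satisfies (C). Moreover, for all $y\in\Gamma$, $v\in V^*$ and $\rho>\|y\|$ there is $z\in\Gamma$ with*
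$$\|z\|=\rho,\qquad\langle Fz-v,z-y\rangle\le1 .$$

*Proof.* Suppose that $\langle Fz-v,z-y_1\rangle\ge c\|z\|-C$ on $\Gamma$, with $y_1\in\Gamma$ and $c>0$. By (S) there are $s>0$ and $y_2\in\Gamma$ with $\langle Fz+sv,z-y_2\rangle\ge0$ on $\Gamma$. Add $s$ times the first inequality to the second. With $y_0=(sy_1+y_2)/(1+s)$ we get
$$(1+s)\langle Fz,z-y_0\rangle\ge sc\|z\|-sC-s\langle v,y_1-y_2\rangle .$$
This is (C) for $F$, a contradiction.

Suppose now that the second assertion fails. For $z\in\Gamma$ with $\|z\|\ge\rho$, choose $s\in(0,1]$ with $\|y+s(z-y)\|=\rho$. Then $s\le2\rho/\|z-y\|$, and Lemma 2.1 i) gives
$$\langle Fz-v,z-y\rangle\ge1/s\ge\|z-y\|/(2\rho).$$
Since $F$ is bounded on $\Gamma_\rho$, the operator $F-v$ satisfies (C), which we have just excluded. ∎

**Definition 2.1.** *A point $y\in\Gamma$ is a certified $\varepsilon$-solution if for every $\delta>0$ there is $\mu\in\mathcal P(\Gamma)$ such that*
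$$\|y-b(\mu)\|\le\delta,\qquad\int\langle F\xi,\xi-z\rangle\,d\mu(\xi)\le\varepsilon+\delta(1+\|z\|)\quad\text{for all }z\in\Gamma.\tag{2}$$
*The set of these points is denoted by $T^c(F,\varepsilon)$.*

**Proposition 2.2.**

i) *$T(F,\varepsilon)\subset T^c(F,\varepsilon)\subset\widehat T(F,\varepsilon)$. The first inclusion is an equality if $F$ is the restriction of a continuous affine map.*

ii) *If $y\in\Gamma\setminus T^c(F,\varepsilon)$, there is $(\bar z,w)\in\Gamma\times V^*$ with $\langle w,y-\bar z\rangle>\varepsilon+\Delta(\bar z,w)$.*

*Proof.* i) For the first inclusion take the Dirac measure at $y$. For the second, use (1) and let $\delta\to0$. If $F$ is continuous and affine, then $\xi\mapsto\langle F\xi,\xi-z\rangle$ is continuous, and it is convex on $\Gamma$ by monotonicity. Jensen's inequality in (2) then gives $T^c\subset T$.

ii) Suppose that no such pair exists. Then, for all $(z,v)\in\Gamma\times V^*$,
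$$\inf_{\xi\in\Gamma}\big[\langle v,y-\xi\rangle+\langle F\xi,\xi-z\rangle\big]=\langle v,y-z\rangle-\Delta(z,v)\le\varepsilon .$$
Fix $\delta>0$ and put
$$a=\|F(0)\|,\quad N=a+\frac{\varepsilon+\delta+a\|y\|}{\delta},\quad C_2=a(\|y\|+\delta),\quad\rho=\frac{\varepsilon+\delta+C_2}{\delta}.$$
Write $\ell_\mu(z)=\int\langle F\xi,\xi-z\rangle\,d\mu$. Apply the minimax theorem to $\langle v,y-b(\mu)\rangle+\ell_\mu(z)$, with $\mu\in\mathcal P(\Gamma)$ and $(z,v)$ in the weak$\times$weak$^*$ compact set $\Gamma_\rho\times\{\|v\|\le N\}$. We obtain $\mu$ such that
$$N\|y-b(\mu)\|+\ell_\mu(z)\le\varepsilon+\delta\qquad(z\in\Gamma_\rho).$$
By (1), $\ell_\mu(0)\ge-a\|y\|-a\|y-b(\mu)\|$. Hence $\|y-b(\mu)\|\le\delta$ and $\ell_\mu(0)\ge-C_2$. Since $\ell_\mu$ is affine, for $z\in\Gamma\setminus\Gamma_\rho$ we have
$$\ell_\mu(z)=\ell_\mu(0)+\frac{\|z\|}{\rho}\Big(\ell_\mu\big(\rho z/\|z\|\big)-\ell_\mu(0)\Big)\le\varepsilon+\delta+\delta\|z\| .$$
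Thus (2) holds. As $\delta$ is arbitrary, $y\in T^c(F,\varepsilon)$, a contradiction. ∎

## 3. Approximate Minty solutions under monotone perturbations.

We write $y\in\liminf A_n$ when $\operatorname{dist}(y,A_n)\to0$, with $\operatorname{dist}(y,\emptyset)=+\infty$. The set $w\text{-}\limsup A_n$ consists of the weak limits of sequences $y_k\in A_{n_k}$, with $n_k$ increasing. Mosco convergence to $A$ means $w\text{-}\limsup A_n\subset A\subset\liminf A_n$. The Hausdorff distance is denoted by $\operatorname{haus}$.

As in [12, Corollary 3.2], passing to the limit at each fixed test point gives, for every admissible sequence,
$$w\text{-}\limsup\widehat T(F_n,\varepsilon)\subset\widehat T(F,\varepsilon).\tag{3}$$

For the lower limit we begin with the coercive case. Taking convex combinations with a strictly feasible point is the device of [4] and [12]. Here that point is chosen so that it also controls the distant test points.

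**Proposition 3.1.** *Under (C) there are $\Lambda,R_0,d_0>0$, depending only on $F,\Gamma,\varepsilon$, such that*
$$\operatorname{haus}\big(\widehat T(G,\varepsilon),\widehat T(F,\varepsilon)\big)\le\Lambda\Big(d_R(G,F)+\frac1R\Big)$$
*whenever $G:\Gamma\to V^*$ is monotone, $R\ge R_0$ and $d_R(G,F)\le d_0$.*

*Proof.* Take $r,M$ from Proposition 2.1 and $y^*\in\widehat T(F,0)$. Put $s=\min\{1,\varepsilon/(2C_0)\}$, $\hat y=(1-s)y^*+sy_0$ and $c=sc_0$. Then
$$\langle Fz,\hat y-z\rangle\le\varepsilon/2-c\|z\|\qquad(z\in\Gamma).\tag{4}$$
Let $d=d_R(G,F)$ and
$$t=\frac{2dM}{\varepsilon}+\frac{d+\varepsilon/R}{c}.$$
Choose $R_0\ge M+1$ and $d_0\le r$ so that always $t\le1$. Both $\varepsilon$-solution sets are nonempty and contained in $\Gamma_M$, and $\hat y\in\Gamma_M$.

Let $y$ belong to either set and put $y_t=(1-t)y+t\hat y$. For $H\in\{F,G\}$ and $z\in\Gamma_R$,
$$\langle Hz,y_t-z\rangle\le(1-t)\varepsilon+t\big(\varepsilon/2-c\|z\|\big)+d(M+\|z\|)\le\varepsilon\Big(1-\frac{\|z\|}R\Big).$$
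By Lemma 2.1 ii), the left side is nonpositive for $\|z\|\ge R$. So $y_t$ belongs to both sets, and $\|y-y_t\|\le2Mt$. ∎

**Proposition 3.2.** *Under (S), $T^c(F,\varepsilon)\subset\liminf\widehat T(F_n,\varepsilon)$ for every admissible sequence.*

*Proof.* Take $r,M$ from Proposition 2.1, $y\in T^c(F,\varepsilon)$ and $t\in(0,1)$. Choose $\delta\in(0,t]$ with $2\delta\le tr$ and $2\delta(1+M)\le t\varepsilon$, and take $\mu$ as in (2). Since $\mu$ has finite support, for large $n$
$$\ell_n(z):=\int\langle F_n\xi,\xi-z\rangle\,d\mu\le\varepsilon+2\delta+2\delta\|z\|\qquad(z\in\Gamma).$$
The Hahn–Banach sandwich theorem gives $e_n\in V^*$ with $\|e_n\|\le2\delta$ and $\ell_n(z)\le\varepsilon+2\delta+\langle e_n,z\rangle$ on $\Gamma$.

Put $v_n=(1-t)e_n/t$, so that $\|v_n\|\le r$. For large $n$ there is $y_n'\in\widehat T(F_n-v_n,0)\subset\Gamma_M$. Let $y_n=(1-t)b(\mu)+ty'_n$. By (1), for all $z\in\Gamma$,
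$$\begin{aligned}\langle F_nz,y_n-z\rangle&\le(1-t)\ell_n(z)+t\langle v_n,y_n'-z\rangle\\&\le(1-t)\big(\varepsilon+2\delta+\langle e_n,y_n'\rangle\big)\le(1-t)(1+t)\varepsilon\le\varepsilon .\end{aligned}$$
Thus $y_n\in\widehat T(F_n,\varepsilon)$ and $\|y_n-y\|\le t(1+M+\|y\|)$. Since $t$ is arbitrary, the result follows. ∎

The next proposition is the main step. We take a distant piece of the graph of $F$, contract it towards the pair given by Proposition 2.2 ii), and add a small multiple of $j$. The resulting piece is monotonically compatible with $F$ on a large ball, and it provides new test points.

**Proposition 3.3.** *Assume that (S) holds and (C) fails, and let $y\in\Gamma\setminus T^c(F,\varepsilon)$. Then there is $\delta>0$ with the following property. For every $R>0$ there is a monotone map $G:V\to V^*$ with bounded range such that $G=F$ on $\Gamma_R$ and $\widehat T(G,\varepsilon)$ does not meet*
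$$Y=\{y'\in\Gamma:\|y'-y\|\le\delta\}.$$

*Proof.* Take $(\bar z,w)$ from Proposition 2.2 ii) and move the origin to $\bar z$. Conditions (S) and (C) are unaffected, and it suffices to treat large balls about the new origin. Put $\kappa=\Delta(0,w)$ and $H=F-w$. Then
$$\langle w,y\rangle>\varepsilon+\kappa,\qquad\langle H\xi,\xi\rangle\ge-\kappa\quad(\xi\in\Gamma).\tag{5}$$

*Step 1: constants.* Choose $\gamma,\delta>0$ such that $\langle w,y'\rangle\ge\varepsilon+\kappa+6\gamma$ on $Y$. Put $m=\|y\|+\delta$ and $N=2+\kappa/\gamma$. Choose $\sigma\in(0,1/2]$, and then $t\in(0,1)$, such that
$$8\sigma N\varepsilon\le\gamma,\qquad4t\le\gamma,\qquad t(1+\kappa)\le\sigma\gamma,\qquad t(\kappa+m\|w\|)\le\gamma.\tag{6}$$
These constants do not depend on $R$. For $R\ge2m$ put
$$\rho=NR/t,\qquad Z=\{z\in\Gamma:\|z\|=\rho,\ t\langle Hz,z\rangle\le\gamma\}.$$

*Step 2: construction of $G$.* The set $tZ$ lies in $\Gamma$, and its points have norm $NR>R$. Define $G=F$ on $\Gamma_R$ and
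$$G(tz)=w+tHz+\frac\gamma R\,j(z)\qquad(z\in Z).$$
This map has bounded range, and it is monotone on each of the sets $\Gamma_R$ and $tZ$. For $z\in Z$ and $\xi\in\Gamma_R$, expansion gives
$$\begin{aligned}\langle G(tz)-G\xi,tz-\xi\rangle={}&t\langle Hz-H\xi,z-\xi\rangle+(1-t)\langle H\xi,\xi\rangle\\&-t(1-t)\langle Hz,z\rangle+\frac\gamma R\langle j(z),tz-\xi\rangle\\ \ge{}&0-\kappa-\gamma+\gamma(N-1)=0 .\end{aligned}$$
So $G$ is monotone on $\Gamma_R\cup tZ$. Extend it to $V$ by the Debrunner–Flor theorem.

*Step 3: choice of a test point.* Suppose that $y'\in Y\cap\widehat T(G,\varepsilon)$. Lemma 2.2, applied to $\sigma y'$ and $(1-\sigma)w$, gives $z\in\Gamma$ with $\|z\|=\rho$ and
$$1\ge\langle Fz-(1-\sigma)w,z-\sigma y'\rangle=(1-\sigma)\langle Hz,z\rangle-\sigma p+\sigma(1-\sigma)\langle w,y'\rangle,$$
where $p=\langle Fz,y'-z\rangle$. Since $\langle w,y'\rangle>0$,
$$(1-\sigma)\langle Hz,z\rangle\le1+\sigma p.\tag{7}$$
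By (5) and (7), $\sigma p\ge-(1+\kappa)$. Hence (6) gives
$$tp\ge-\gamma.\tag{8}$$

Now let $s=R/(2\rho)=t/(2N)$. The point $z_s=y'+s(z-y')$ has norm at most $m+R/2\le R$, so $Gz_s=Fz_s$. By Lemma 2.1 i) for $F$,
$$sp\le\langle Gz_s,y'-z_s\rangle\le\varepsilon,$$
that is, $tp\le2N\varepsilon$. Then (7) and (6) give $t\langle Hz,z\rangle\le2t+4\sigma N\varepsilon\le\gamma$. Therefore $z\in Z$.

*Step 4: conclusion.* Test $y'$ at $tz$. Using (5), (6), (8) and $\gamma N=\kappa+2\gamma$, we get
$$\begin{aligned}\langle G(tz),y'-tz\rangle&=(1-t)\langle w,y'\rangle+tp+t(1-t)\langle Hz,z\rangle+\frac\gamma R\langle j(z),y'\rangle-\gamma N\\&\ge\langle w,y'\rangle-t(m\|w\|+\kappa)-\gamma-\gamma-(\kappa+2\gamma)\\&\ge\varepsilon+\gamma .\end{aligned}$$
This contradicts $y'\in\widehat T(G,\varepsilon)$. ∎

**Theorem 3.1.** *Let the sets $\Gamma_R$ be weakly compact, let $F$ be monotone and bounded on bounded sets, and let $\varepsilon>0$. Exactly one of the following cases occurs.*

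a) *(C) holds. Then $K(F,\varepsilon)=\widehat T(F,\varepsilon)$. For every admissible sequence, $\widehat T(F_n,\varepsilon)$ converges to $\widehat T(F,\varepsilon)$ in the Hausdorff distance.*

b) *(S) holds and (C) fails. Then $K(F,\varepsilon)=T^c(F,\varepsilon)$. If $V$ is separable, there is a single admissible sequence, with $F_n=F$ on $\Gamma_n$, such that $\liminf\widehat T(F_n,\varepsilon)=T^c(F,\varepsilon)$.*

c) *(S) fails. Then $K(F,\varepsilon)=\emptyset$, and there are $v_n\to0$ with $\widehat T(F-v_n,\varepsilon)=\emptyset$ for all $n$.*

*Proof.* The cases are exclusive because (C) implies (S).

For a), let $n\to\infty$ and then $R\to\infty$ in Proposition 3.1.

The equality in b) follows from Proposition 3.2 and from Proposition 3.3 with $R=n$. If $V$ is separable, $\Gamma\setminus T^c(F,\varepsilon)$ is covered by countably many open balls $B(y_k,\delta_k)$ supplied by Proposition 3.3. Let $k(n)$ take each index infinitely often. Let $F_n$ be the map given by that proposition for $y_{k(n)}$ and $R=n$. Then the lower limit meets none of these balls.

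In case c), Proposition 2.1 shows that there are $v_n\to0$ with $\Delta(\cdot,v_n)\equiv+\infty$. ∎

Together with (3), this gives the exact replacement for compactness.

**Corollary 3.1.** *Suppose that $\widehat T(F,\varepsilon)\ne\emptyset$. The sets $\widehat T(F_n,\varepsilon)$ Mosco converge to $\widehat T(F,\varepsilon)$ for every admissible sequence if and only if*
$$\text{(C) holds,}\qquad\text{or}\qquad\text{(S) holds and }T^c(F,\varepsilon)=\widehat T(F,\varepsilon).\tag{9}$$

**Remark 3.1.** Suppose, as in [12], that $F_nz_n\to Fz$ in norm whenever $z_n\to z$ weakly. A diagonal argument shows that $F$ is sequentially continuous from the weak to the norm topology. By weak compactness, $F$ is then bounded on $\Gamma_R$ and $d_R(F_n,F)\to0$. So, for monotone operators, Proposition 3.2 and Corollary 3.3 of [12] are contained in case a). Conversely, if $F$ has this continuity property, every admissible sequence converges on $\Gamma$ in the sense of [12]. Hence (9) is also necessary within that class of perturbations.

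**Remark 3.2.** Monotonicity cannot be dropped. If $\Gamma$ is unbounded, put $F_n=F$ on $\Gamma_n$ and $F_n=-j$ elsewhere. Then $\widehat T(F_n,\varepsilon)=\emptyset$, whatever $F$ is.

Even on compact sets, the proof in [12] uses a strictly feasible point, which Lemma 2.1 iii) provides in the monotone case. Without such a point the conclusion can fail. For $\Gamma=[-1,1]$, $Fz=-z$ and $F_n=(1+1/n)F$, one has $\widehat T(F,1)=\{0\}$ and $\widehat T(F_n,1)=\emptyset$.

In finite dimensions the three cases can be recognized geometrically.

**Definition 3.1.** *A vector $u\ne0$ is a flat direction if $\Gamma+\mathbb Ru=\Gamma$ and, for every $z\in\Gamma$, the function $t\mapsto\langle F(z+tu),u\rangle$ is constant.*

**Theorem 3.2.** *Let $V$ be finite dimensional.*

i) *(S) holds if and only if $\widehat T(F,0)$ is nonempty and bounded.*

ii) *(C) holds if and only if (S) holds and there is no flat direction.*

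*In particular, suppose that $\widehat T(F,\varepsilon)\neq\emptyset$ and that $\Gamma$ contains no line or $F$ is strictly monotone. Then Mosco convergence holds for every admissible sequence if and only if $\widehat T(F,0)$ is nonempty and bounded.*

*Proof.* i) This is classical (compare [15]). Necessity is contained in Proposition 2.1. Conversely, let $y^*\in\widehat T(F,0)\subset\Gamma_{R-1}$, and suppose that $\widehat T(F-v_n,0)=\emptyset$ with $v_n\to0$. By Lemma 2.1 ii), the points given by Lemma 2.1 iii) for $F-v_n$ have norm $R$. A cluster point $y$ has norm $R$ and satisfies $\langle Fz,y-z\rangle\le0$ on $\Gamma_R$. The points of $[y^*,y)$ satisfy the same inequalities and have norm less than $R$, so they lie in $\widehat T(F,0)$. This contradicts $\widehat T(F,0)\subset\Gamma_{R-1}$.

ii) If $u$ is flat, then $\langle F(y_0+tu),tu\rangle=t\langle Fy_0,u\rangle$ for all real $t$, which excludes (C).

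Conversely, assume that (S) holds and (C) fails. Restricting all functionals to the span of $\Gamma$, we may assume that $\Gamma$ has interior points. Consider the convex set
$$D=\{(z,v)\in\Gamma\times V^*:\varphi(z,v)<\infty\}.$$
Suppose that $(y,v)$ is interior to $D$. Then $\Delta(y,v\pm e_i)<\infty$ for some basis $\{e_i\}$ of $V^*$, and so $\langle Fz-v,z-y\rangle\ge\max_i|\langle e_i,z-y\rangle|-C$ on $\Gamma$. This contradicts Lemma 2.2.

Hence $D$ lies in a hyperplane: there are $(u,w)\ne(0,0)$ in $V\times V^*$ and $\lambda\in\mathbb R$ with
$$\langle v,u\rangle+\langle w,z\rangle=\lambda\qquad((z,v)\in D).\tag{10}$$
Since $D$ contains the graph of $F$,
$$\langle Fz,u\rangle+\langle w,z\rangle=\lambda=\langle F(0),u\rangle\qquad(z\in\Gamma).\tag{11}$$
In particular $u\ne0$, because $\Gamma$ has interior points.

If $\nu\in V^*$ is bounded above on $\Gamma$, then $\Delta(0,F(0)+\nu)\le\sup_\Gamma\nu<\infty$, and (10) gives $\langle\nu,u\rangle=0$. As $\Gamma$ is an intersection of closed half-spaces, $\Gamma+\mathbb Ru=\Gamma$. In particular $u\in\Gamma$. By (11), for $\xi\in\Gamma$,
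$$\langle F\xi-F(0)-w,u-\xi\rangle=-\langle F\xi-F(0),\xi\rangle-\langle w,u\rangle\le-\langle w,u\rangle .$$
Thus $(u,F(0)+w)\in D$, and (10) gives $2\langle w,u\rangle=0$. By (11), $u$ is a flat direction.

For the last assertion, either hypothesis excludes flat directions, so case b) of Theorem 3.1 does not occur. ∎

We do not claim that the maps of Proposition 3.3 are continuous in general. In finite dimensions they can be smoothed.

**Proposition 3.4.** *Let $V$ be finite dimensional, let $\Gamma$ have interior points and let $F$ be continuous. In case b) of Theorem 3.1 there is an admissible sequence of $C^\infty$ monotone maps $F_n:V\to V^*$ with $\liminf\widehat T(F_n,\varepsilon)=T^c(F,\varepsilon)$.*

*Proof.* Take $G,Y,R$ as in Proposition 3.3. A monotone map on $V$ is continuous almost everywhere [16], so $G$ is measurable. Let $\theta$ be a smooth probability density supported in $\Gamma_R$, and put
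$$G_s(z)=\int G\big((1-s)z+s\zeta\big)\,\theta(\zeta)\,d\zeta\qquad(0<s<1).$$
These maps are smooth and monotone. As $s\to0$, they converge to $F$ uniformly on $\Gamma_R$, and to $G$ at each continuity point of $G$.

We claim that $\widehat T(G_s,\varepsilon)\cap Y=\emptyset$ for small $s$. Otherwise, compactness of $Y$ gives $y'\in Y$ with $\langle Gz,y'-z\rangle\le\varepsilon$ at all continuity points $z\in\Gamma$. These points are dense in $\Gamma$. Given $z\in\Gamma$ and $\tau\in(0,1)$, choose such points $z_k\to z+\tau(y'-z)$ with $Gz_k$ converging to some $g$. Monotonicity then gives
$$(1-\tau)\langle Gz,y'-z\rangle\le(1-\tau)\langle g,y'-z\rangle\le\varepsilon .$$
Letting $\tau\to0$ yields $y'\in\widehat T(G,\varepsilon)$, a contradiction.

It remains to repeat the proof of Theorem 3.1 b) with $G_s$ in place of $G$, taking $s$ so small that also $d_n(G_s,F)\le1/n$. ∎

For linear equations, condition (9) is explicit in any Hilbert space.

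**Corollary 3.2.** *Let $\Gamma=V$ be a Hilbert space and $Fz=Az-q$, where $A$ is bounded and linear and $B=(A+A^*)/2$ is positive semidefinite. Suppose that $\widehat T(F,\varepsilon)\ne\emptyset$. Mosco convergence holds for every admissible sequence if and only if $A$ is invertible and either $B\ge cI$ for some $c>0$, or $B=0$.*

*Proof.* By Minty's lemma, (S) means that $A$ is onto. If $Az=0$, then $\langle Bz,z\rangle=0$, so $Bz=0$ and $A^*z=0$. Hence (S) means that $A$ is invertible. Assume this, and translate so that $q=0$.

If $B\ge cI$, then (C) holds. Otherwise there are unit vectors $u_k$ with $\langle Bu_k,u_k\rangle\le k^{-2}$. For any $y_0$, one of the points $z=\pm ku_k$ satisfies $\langle Az,z-y_0\rangle\le1$, so (C) fails.

By Proposition 2.2 i), $T^c(F,\varepsilon)=T(F,\varepsilon)=\{0\}$. Also $\langle Az,y-z\rangle=\langle A^*y,z\rangle-\langle Bz,z\rangle$. If $B=0$, this gives $\widehat T(F,\varepsilon)=\{0\}$. If $B\ne0$, choose $h$ with $Bh\ne0$ and $\langle Bh,h\rangle\le4\varepsilon$. Then $(A^*)^{-1}Bh$ is a nonzero point of $\widehat T(F,\varepsilon)$. Now apply Corollary 3.1. ∎

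**Example 3.1.** Let $\Gamma=\mathbb R^2$ and $F(z_1,z_2)=(z_1+z_2,-z_1)$. This is the Lagrange operator for minimizing $z_1^2/2$ subject to $z_1=0$. It has a unique zero and the flat direction $(0,1)$. Direct computation gives
$$\widehat T(F,\varepsilon)=\{0\}\times[-2\sqrt\varepsilon,2\sqrt\varepsilon],\qquad T^c(F,\varepsilon)=\{0\}.$$
By Proposition 3.4, there are smooth monotone maps $F_n\to F$, locally uniformly, for which $\liminf\widehat T(F_n,\varepsilon)$ is the origin alone.

In the coercive case the constraint set may also vary.

**Proposition 3.5.** *Let $F$ satisfy (C), and let $F_n$ be monotone on closed convex sets $\Gamma^n$. Assume that for each $R$ there are $\eta_n\to0$ such that every point $(z,v)$ of the graph of $F$ or of $F_n$, with $\|z\|\le R$, lies within $\eta_n$ of a point of the other graph. Then the Minty $\varepsilon$-solution sets of $F_n$ on $\Gamma^n$ converge to $\widehat T(F,\varepsilon)$ in the Hausdorff distance.*

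*Proof.* Call two such graph points, and also their first components, partners. Since $F$ is bounded on bounded sets, replacing $y$ and $(z,v)$ by partners changes $\langle v,y-z\rangle$ by $o(1)$, uniformly for bounded $y,z$. Take $\hat y,c$ as in (4), and let $\hat y_n\in\Gamma^n$ be partners of $\hat y$. Then (4) holds for $F_n,\hat y_n$ up to $o(1)$ on each ball.

Fix $\rho>\|\hat y\|$ with $c\rho\ge\varepsilon/2+2$. Let $n$ be large, and let $y$ be an $\varepsilon$-solution of the $n$-th problem with $\|y\|>\rho$. The point $z\in[\hat y_n,y]$ of norm $\rho$ satisfies $\langle F_nz,z-\hat y_n\rangle\ge1$. Writing $y-z=\lambda(z-\hat y_n)$ and testing at $z$ gives $\lambda\le\varepsilon$. Hence $\|y\|\le M':=\rho(1+2\varepsilon)$. The same bound holds for $F$.

Fix $t\in(0,1)$ and $R>M'+1$ with $tcR\ge\varepsilon$. Let $y$ be an $\varepsilon$-solution of one of the two problems, $y'$ its partner, and $H$ the operator of the other problem. Let $\tilde y$ be $\hat y$ if $H=F$ and $\hat y_n$ if $H=F_n$, and put $y_t=(1-t)y'+t\tilde y$. For $z$ in the domain of $H$ with $\|z\|\le R$,
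$$\langle Hz,y_t-z\rangle\le\varepsilon-t\varepsilon/2-tc\|z\|+o(1)\le\varepsilon-tc\|z\|$$
for large $n$, independently of $y$. Lemma 2.1 ii) holds on any convex set, so $y_t$ is an $\varepsilon$-solution for $H$. Finally $\|y-y_t\|\le2t(M'+1)+o(1)$, and $t$ is arbitrary. ∎

## 4. Applications.

Let $U$ be a sequentially compact topological space. Let $F,F_n:U\times\Gamma\to V^*$, and let $f,f_n$ be extended real valued functions on $U\times\Gamma$. The regularized problem of [12] is to minimize over $U$ the function
$$\omega(x)=\inf\{f(x,y):y\in\widehat T(F(x,\cdot),\varepsilon)\}.$$
Denote its value by $\widehat\alpha(\varepsilon)$ and its solution set by $\widehat M(\varepsilon)$. Define $\omega_n$, $\widehat\alpha_n(\varepsilon)$ and $\widehat M_n(\varepsilon)$ in the same way from $F_n,f_n$. Put also
$$\beta(\varepsilon)=\inf\{f(x,y):x\in U,\ y\in K(F(x,\cdot),\varepsilon)\}.$$

**Theorem 4.1.** *Assume that each $F(x,\cdot)$ is monotone, is bounded on bounded sets and satisfies (S). Assume also that:*

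1) *if $x_n\to x$, then $\{F_n(x_n,\cdot)\}_n$ is admissible for $F(x,\cdot)$;*

2) *if $x_n\to x$ and $y_n\to y$ weakly in $\Gamma$, then $f(x,y)\le\liminf f_n(x_n,y_n)$;*

3) *for each $(x,y)$ there are $x_n\to x$ such that $\limsup f_n(x_n,y_n)\le f(x,y)$ whenever $y_n\to y$ strongly in $\Gamma$.*

*Then*
$$\widehat\alpha(\varepsilon)\le\liminf\widehat\alpha_n(\varepsilon)\le\limsup\widehat\alpha_n(\varepsilon)\le\beta(\varepsilon).$$
*If every $F(x,\cdot)$ satisfies (9), in particular if every $F(x,\cdot)$ satisfies (C), then $\widehat\alpha_n(\varepsilon)\to\widehat\alpha(\varepsilon)$. In that case every limit of points $x_k\in\widehat M_{n_k}(\varepsilon)$, with $n_k$ increasing, belongs to $\widehat M(\varepsilon)$.*

*Proof.* Assumptions 1) and 2) pass to subsequences, since the missing terms can be filled in with the limit. Let $x_k\to x$ and $y_k\in\widehat T(F_{n_k}(x_k,\cdot),\varepsilon)$. By Proposition 2.1, $\{y_k\}_k$ is bounded. Each of its subsequences therefore has a weakly convergent subsequence, whose limit lies in $\widehat T(F(x,\cdot),\varepsilon)$ by (3). From 2) we get
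$$\omega(x)\le\liminf_k\omega_{n_k}(x_k).\tag{12}$$
Since $U$ is sequentially compact, this gives the first inequality.

Now let $y\in K(F(x,\cdot),\varepsilon)$ and take $x_n$ from 3). By 1) there are $y_n\to y$ strongly with $y_n\in\widehat T(F_n(x_n,\cdot),\varepsilon)$ for large $n$. Hence $\limsup\widehat\alpha_n(\varepsilon)\le f(x,y)$, which gives the last inequality.

Under (9), Theorem 3.1 yields $\beta(\varepsilon)=\widehat\alpha(\varepsilon)$, so the values converge. The assertion on solutions then follows from (12). ∎

**Remark 4.1.** For monotone operators, Theorem 4.1 extends the Banach space form of [12, Theorem 4.1] to unbounded $\Gamma$, and it needs no weak-to-norm continuity. Condition (9) cannot be weakened, even when $U$ is a single point. Indeed, if (9) fails and $\widehat T(F,\varepsilon)\neq\emptyset$, choose $\bar y\in\widehat T(F,\varepsilon)\setminus K(F,\varepsilon)$ and put $f_n(y)=f(y)=\|y-\bar y\|$. Assumptions 2) and 3) hold and $\widehat\alpha(\varepsilon)=0$. For a suitable admissible sequence, however, $\widehat\alpha_n(\varepsilon)=\operatorname{dist}(\bar y,\widehat T(F_n,\varepsilon))$ does not tend to $0$.

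## REFERENCES

[1] L.Q. Anh - P.T. Duoc - T.N. Tam, *Continuity of approximate solution maps to vector equilibrium problems,* J. Ind. Manag. Optim., 13 (2017), pp. 1685-1699.

[2] L.Q. Anh - P.Q. Khanh - T.N. Tam, *On Hölder continuity of approximate solutions to parametric equilibrium problems,* Nonlinear Anal., 75 (2012), pp. 2293-2303.

[3] H. Attouch - A. Cabot - M.-O. Czarnecki, *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations,* arXiv:1601.00767.

[4] H. Attouch - R.J.-B. Wets, *Quantitative stability of variational systems: III. ε-approximate solutions,* Math. Programming, 61 (1993), pp. 197-214.

[5] G. Bigi - R. Tomassini, *Approximation and exact penalization in simple bilevel variational problems,* arXiv:2510.18682.

[6] R.S. Burachik - B.F. Svaiter, *Maximal monotone operators, convex functions and a special family of enlargements,* Set-Valued Anal., 10 (2002), pp. 297-316.

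[7] H. Debrunner - P. Flor, *Ein Erweiterungssatz für monotone Mengen,* Arch. Math., 15 (1964), pp. 445-447.

[8] K. Fan, *Minimax theorems,* Proc. Nat. Acad. Sci. U.S.A., 39 (1953), pp. 42-47.

[9] S. Fitzpatrick, *Representing monotone operators by convex functions,* Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), pp. 59-65.

[10] Y. García - M. Lassonde, *Limits of maximal monotone operators driven by their representative functions,* arXiv:1712.08931.

[11] Y. He, *Stable pseudomonotone variational inequality in reflexive Banach spaces,* J. Math. Anal. Appl., 330 (2007), pp. 352-363.

[12] M.B. Lignola - J. Morgan, *Approximate solutions to variational inequalities and applications,* Le Matematiche, 49 (1994), pp. 281-293.

[13] M.B. Lignola - J. Morgan, *Approximations of quasi-variational problems including social Nash equilibria in abstract economies,* CSEF Working Paper 268 (2010, revised 2012).

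[14] M.B. Lignola - J. Morgan, *Approximate values for mathematical programs with variational inequality constraints,* Comput. Optim. Appl., 53 (2012), pp. 485-503.

[15] L. McLinden, *Stable monotone variational inequalities,* Math. Programming, 48 (1990), pp. 303-338.

[16] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques,* J. Funct. Anal., 22 (1976), pp. 130-185.

[17] R.D.C. Monteiro - B.F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean,* SIAM J. Optim., 20 (2010), pp. 2755-2787.

[18] A. Nemirovski - S. Onn - U.G. Rothblum, *Accuracy certificates for computational problems with convex structure,* Math. Oper. Res., 35 (2010), pp. 52-78.
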